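# THE PRICE OF ALMOST CYCLIC CONTROL IN THE SOR METHOD FOR INTERVAL CONSTRAINED QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract** The SOR version of Hildreth's algorithm eventually contracts the error by a factor $\rho<1$ over any $C$ iterations, if every $C$ consecutive iterations use all rows. We study how the worst value of $\rho$ depends on $C$. The relaxation parameter is fixed, the number of rows is arbitrary, and their Gram matrix is nonsingular with condition number at most $\kappa$. For every $\kappa>1$ we construct problems with $1-\rho\le C^{-\theta_*+o(1)}$, where $\theta_*=\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}$. In the other direction we prove $1-\rho\ge C^{-\theta^*-o(1)}$ with an exponent $\theta^*<1$ given by an extremal problem on the real line. This exponent is exact for all but countably many $\kappa$. Both $\theta_*$ and $\theta^*$ equal $(1+o(1))(\kappa-1)/\pi$ as $\kappa\to1$, and $1-(4/\pi+o(1))/\sqrt\kappa$ as $\kappa\to\infty$.

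## 1 Introduction

We are concerned with the quadratic program

$$\hat{\mathrm P}:\qquad \min\ \tfrac12\|x-x^0\|_Q^2\qquad\text{s.t.}\quad\gamma\le Ax\le\delta .$$

Here $Q$ is symmetric positive definite, $A$ has rows $a_1,\dots,a_m$, and $\gamma<\delta$. We assume throughout that $H=AQ^{-1}A^T$ is nonsingular with spectral condition number at most $\kappa>1$. We write $x^*$ for the solution and put $\varepsilon=(\kappa-1)/(\kappa+1)$.

Shimazu, Fukushima and Ibaraki [12] solve $\hat{\mathrm P}$ by a row-action method with relaxation parameter $\omega\in(0,2)$. They allow the rows to be taken in any *almost cyclic* order, meaning that each row occurs in any $C$ consecutive iterations. Their Theorem 4.4 provides a number $\rho<1$ with

$$\|x^{(k+C)}-x^*\|_Q\le\rho\,\|x^{(k)}-x^*\|_Q\qquad\text{for all large }k.\tag{1}$$

We ask how small $\rho$ can be made. For fixed $\kappa$ and $\omega$, let $\rho(C)$ be the infimum of the numbers $\rho$ for which (1) holds for all such problems, of any size, and all almost cyclic orders with constant $C$.

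The analysis in [12] follows Iusem and De Pierro [5]; see also Mandel [8]. Arguments of this kind bound a sum of $C$ steps by the Cauchy–Schwarz inequality and give $1-\rho\ge c/C$, with $c$ depending on the problem. Much more is known for the cyclic order. For equations with normalized rows and fixed $\kappa$, Oswald [9] proved $1-\rho\ge c/\log^2m$ and showed that a logarithmic loss is unavoidable; see [10, Theorem 1]. Sun and Ye [13] and Yu and Diakonikolas [14] give further tight estimates for that order. For products of projections onto finitely many subspaces of a Hilbert space, almost cyclic orders ensure norm convergence [11] and arbitrary orders do not [6]. We know of no published result that decides whether a power of $C$ is needed when $\kappa$ is fixed.

We show that it is needed for every $\kappa>1$, with exponent at least

$$\theta_*(\kappa)=\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}=1-\frac4\pi\arctan\frac1{\sqrt\kappa}.$$

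For example, $\theta_*(3)=1/3$ and $\theta_*(100)\approx0.87$. In our examples the rows form two orthonormal families, and the order is periodic with period $C=m+o(m)$. Thus repetitions in a vanishing fraction of the steps turn Oswald's logarithm into a power of $m$. We also prove a convergence theorem with an exponent $\theta^*(\kappa)<1$. It shows that $\theta_*$ is asymptotically exact, constants included, both as $\kappa\to1$ and as $\kappa\to\infty$. We do not prove that $\theta_*=\theta^*$ for each $\kappa$.

The idea is to regard a multiplier as a function of time which can move only while its residual is nearly zero. This leads to an inequality between fractional Sobolev seminorms, whose best constant governs both bounds.

Section 2 recalls the algorithm and introduces the seminorm. Section 3 estimates the best constant. Section 4 contains the examples and the convergence theorems, and Section 5 states what remains open.

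## 2 Preliminaries

The letters $K$ and $c$ denote positive constants that may change from line to line.

### 2.1 The algorithm

**Algorithm 2.1** ([12, Algorithm 3.1]). Start from $(x^{(0)},u^{(0)})=(x^0,0)$. At iteration $k$, with $i=i_k$, set

$$c^{(k)}=\operatorname{mid}\Big(u^{(k)}_i,\ \omega\frac{\delta_i-\langle a_i,x^{(k)}\rangle}{H_{ii}},\ \omega\frac{\gamma_i-\langle a_i,x^{(k)}\rangle}{H_{ii}}\Big),$$

$$x^{(k+1)}=x^{(k)}+c^{(k)}Q^{-1}a_i,\qquad u^{(k+1)}=u^{(k)}-c^{(k)}e_i ,$$

where mid is the median and $e_i$ is the $i$th unit vector.

The iterates satisfy $x^{(k)}=x^0-Q^{-1}A^Tu^{(k)}$. The dual problem is to minimize

$$F(u)=\tfrac12\langle u,Hu\rangle-\langle u,Ax^0\rangle+\sum_i\phi_i(u_i),\qquad\phi_i(z)=\max(\gamma_iz,\delta_iz).$$

Let $u^*$ be its solution and $\mathcal G^{(k)}=F(u^{(k)})-F(u^*)$. Inspecting the three cases of the median gives, for $i=i_k$,

$$\zeta^{(k)}:=\langle a_i,x^{(k+1)}\rangle+(\omega^{-1}-1)H_{ii}c^{(k)}\in\partial\phi_i(u_i^{(k+1)}).\tag{2}$$

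The subgradient inequality then yields

$$\mathcal G^{(k)}-\mathcal G^{(k+1)}\ge(\omega^{-1}-\tfrac12)H_{ii}\,(c^{(k)})^2.\tag{3}$$

Expanding $F$ about $u^*$, we also have

$$\mathcal G^{(k)}=\tfrac12\|x^{(k)}-x^*\|_Q^2+\sum_i\big(\phi_i(u_i^{(k)})-u_i^{(k)}\langle a_i,x^*\rangle\big).\tag{4}$$

By [12, Lemma 4.6(a)], for large $k$ we have $u_i^{(k)}>0$ only if $\langle a_i,x^*\rangle=\delta_i$, and $u_i^{(k)}<0$ only if $\langle a_i,x^*\rangle=\gamma_i$. So the sum in (4) eventually vanishes.

### 2.2 A fractional seminorm

Let $\mathcal L$ be the space of real Lipschitz functions on $\mathbb R$ whose derivative has compact support. For $0<\theta<1$ put

$$[f]^2=\iint_{r<t}|f(t)-f(r)|^2\,d\mu,\qquad d\mu=(t-r)^{-2-\theta}\,dr\,dt .$$

The associated inner product is $[\cdot,\cdot]$. For vector-valued $f$ we use the Euclidean norm inside the integral.

Let $\hat f$ be the unitary Fourier transform, read as $\widehat{f'}(\xi)/(\mathrm i\xi)$ for $f\in\mathcal L$. Let $\Lambda^a$ be the Fourier multiplier $|\xi|^a$, and put $\|f\|_a=\|\Lambda^af\|_{L^2}$. Plancherel's theorem gives

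$$[f]^2=b_\theta\int|\xi|^{1+\theta}|\hat f|^2\,d\xi,\qquad b_\theta=\int_0^\infty2(1-\cos\ell)\,\ell^{-2-\theta}d\ell .\tag{5}$$

In the same way, for $0<a<1$ the quantity $\|f\|_a^2$ is a constant multiple of $\iint|f(t)-f(r)|^2|t-r|^{-1-2a}\,dr\,dt$. Hence $\|\,|f|\,\|_a\le\|f\|_a$. From (5), and from the Cauchy–Schwarz inequality for the second bound, we get

$$[f]^2\le K\int(f^2+f'^2)\,dt,\qquad|f(t)-f(r)|^2\le K|t-r|^\theta[f]^2,\tag{6}$$

where $K$ depends only on $\theta$.

## 3 An extremal problem

Call $(u,g)\in\mathcal L^2$ a *complementary pair* if $gu'=0$ almost everywhere. Define

$$s(\theta)=\inf\Big\{\frac{[u-g]}{[u]}\ :\ (u,g)\text{ complementary},\ u\text{ not constant}\Big\}.$$

**Lemma 3.1** *The infimum is unchanged if $u$ and $g$ are restricted to $C_c^\infty(\mathbb R)$.*

**Proof.** Let $\chi$ be smooth, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. For large $R$, multiply $g$ by $\chi(t/R)$ and $u$ by $\chi(t/(2R))$. The pair remains complementary. The changes are dilates of fixed functions, so their seminorms are $O(R^{-\theta/2})$.

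Next replace $g$ by $\operatorname{sign}(g)(|g|-\beta)_+$. The change tends to zero in $[\cdot]$ as $\beta\downarrow0$, by dominated convergence. Now $g$ and $u'$ have disjoint compact supports, and both functions can be mollified. □

The next lemma computes the angle between functions living on opposite half-lines. This is a classical quantity, related to the Helson–Szegő problem [4]. The test functions are those used for the fractional Hardy inequality [1].

**Lemma 3.2** $s(\theta)\le\sin(\pi\theta/2)$.

**Proof.** Put $b=\theta/2$ and take $\chi\in C_c^\infty$ with $\int\chi^2=1$. Let $f(t)=t^b\chi(L^{-1}\log t)$ for $t>0$ and $f(t)=0$ otherwise. Let $u(t)=-f(-t)$. Substitute $r=\pm zt$ and let $L\to\infty$. Dominated convergence gives

$$\frac{[u,f]}L\to\int_0^\infty\frac{z^b\,dz}{(1+z)^{2+\theta}}=\frac{\Gamma(1+b)^2}{\Gamma(2+\theta)},\qquad\frac{[u]^2}L=\frac{[f]^2}L\to\frac1{1+\theta}+\int_0^1\frac{(1-z^b)^2}{(1-z)^{2+\theta}}\,dz .$$

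By analytic continuation, the last integral is $B(1,w)-2B(1+b,w)+B(1+2b,w)$ at $w=-1-\theta$, where $B$ is the beta function. The first term is $-1/(1+\theta)$ and the third is zero. By the reflection formula, the second limit is therefore

$$-2B(1+b,-1-\theta)=\frac{\Gamma(1+b)^2}{\Gamma(2+\theta)\cos\pi b}.$$

With $g=f\cos\pi b$ we obtain $[u-g]^2/[u]^2\to\sin^2\pi b$. □

We now show that this bound is asymptotically exact at both ends. The first proof estimates an area by the Jacobian of an extension to the half-plane, a standard device (see, e.g., [2]).

**Lemma 3.3** $s(\theta)\ge\pi\theta/2-O(\theta^2)$ *as* $\theta\to0$.

**Proof.** Let $(u,g)$ be complementary, and put $h=u-g$ and $v=|g|$. For $r<t$ write $\Delta f=f(t)-f(r)$ and

$$S(r,t)=\tfrac12\big(v(r)+v(t)\big)\Delta h-\int_r^tv\,dh .$$

We first claim that

$$(\Delta u)^2-(\Delta h)^2+(\Delta v)^2\le4S(r,t)\qquad\text{if }\Delta u\ge0.\tag{7}$$

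Let $p=g(r)$ and $q=g(t)$. Since $vu'=0$, we have $\int_r^tv\,dh=\frac12(p|p|-q|q|)$. Thus (7) reads

$$2(q-p)\Delta u+2(pq-|pq|)\le2(|p|+|q|)\Delta u+2(p|q|-q|p|),$$

which holds term by term. Changing the signs of $u$ and $g$ changes the sign of $S$. So in all cases the left side of (7) is at most $4|S|$, and

$$[u]^2-[h]^2+[v]^2\le4\iint|S|\,d\mu .\tag{8}$$

Let $\tilde h(z,y)$ and $\tilde v(z,y)$ be the Poisson extensions to $y>0$, and put $\mathcal E(h)=\iint|\nabla\tilde h|^2y^{-\theta}\,dz\,dy$. By Plancherel's theorem and (5),

$$\mathcal E(h)=2^\theta\,\Gamma(1-\theta)\,b_\theta^{-1}[h]^2=(\pi^{-1}+O(\theta))[h]^2 .$$

Consider the square $R=[r,t]\times[0,\ell]$ with $\ell=t-r$. Let $V_h$ and $V_v$ be the total variations of $\tilde h$ and $\tilde v$ along its two vertical sides and its top. On these sides $|\tilde v-\frac12(v(r)+v(t))|\le\frac12V_v$. Green's theorem gives

$$|S(r,t)|\le\iint_R|\nabla\tilde h|\,|\nabla\tilde v|+\tfrac12V_hV_v .$$

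The pairs $(r,t)$ whose square contains a given point $(z,y)$ have $\mu$-measure $y^{-\theta}/\theta$. So the first term has $\mu$-integral at most $\theta^{-1}\sqrt{\mathcal E(h)\mathcal E(v)}$.

For the second term, apply the Cauchy–Schwarz inequality on the top side. On each vertical side apply Hardy's inequality

$$\int_0^\infty\Big(\int_0^\ell f\Big)^2\ell^{-2-\theta}d\ell\le4\int_0^\infty f(y)^2y^{-\theta}dy .$$

This gives $\|V_h\|_{L^2(\mu)}\le5\sqrt{\mathcal E(h)}$, and likewise for $v$. Altogether $\iint|S|\,d\mu\le k[h][v]$ with $k=1/(\pi\theta)+O(1)$. Now (8) yields $[u]^2\le(1+4k^2)[h]^2$. □

**Remark 3.1** For monotone $u$ the constant of Lemma 3.2 cannot be lowered, whatever $\theta$ is. In that case (7) gives (8) with the absolute value outside the integral. Moreover,

$$\int S(r,r+\ell)\,dr=\mathrm i\int(\sin\xi\ell-\xi\ell)\,\hat h\,\bar{\hat v}\,d\xi,\qquad\int_0^\infty\frac{\ell-\sin\ell}{\ell^{2+\theta}}\,d\ell=\frac{b_\theta}2\cot\frac{\pi\theta}2 .$$

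So we may take $k=\frac12\cot(\pi\theta/2)$, which gives $[u-g]\ge\sin(\pi\theta/2)\,[u]$.

For $\theta$ near 1 we need averaging operators. Let $\Omega\subset\mathbb R$ be bounded and open, let $d(t)=\operatorname{dist}(t,\mathbb R\setminus\Omega)$, and let $\beta\ge0$. Let $P_\beta$ replace a function by its mean on each component of $\{d>\beta\}$ and leave it unchanged elsewhere. This is an orthogonal projection in $L^2$.

**Lemma 3.4** *With an absolute constant $K$,*

$$\|P_\beta f\|_{\pm1/4}\le K\|f\|_{\pm1/4},\qquad\|(P_\beta-P_0)f\|_0\le K\beta^{1/4}\|f\|_{1/4}.$$

**Proof.** We use the fractional Hardy inequality on a bounded interval $J$,

$$\int_J\frac{|f-f_J|^2}{\operatorname{dist}(t,\partial J)^{1/2}}\,dt\le K\iint_{J\times J}\frac{|f(t)-f(r)|^2}{|t-r|^{3/2}}\,dr\,dt ,$$

where $f_J$ is the mean of $f$ on $J$. It follows from [7, Chapter 1, Theorem 11.2] and Jensen's inequality. By scaling, $K$ does not depend on $J$. Put $e=f-P_0f$. Summing over the components of $\Omega$ gives

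$$\int_\Omega e^2d^{-1/2}\le K\|f\|_{1/4}^2.\tag{9}$$

In the double integral for $\|e\|_{1/4}^2$, pairs lying in one component contribute the same as they do for $f$. The other pairs contribute at most $K\int_\Omega e^2d^{-1/2}$. So $P_0$ is bounded for $\|\cdot\|_{1/4}$, and by duality for $\|\cdot\|_{-1/4}$. The same argument applies to the open set $\{d>\beta\}$.

Finally, $(P_\beta-P_0)f=P_\beta e$. Let $J$ be a component of $\Omega$ longer than $4\beta$. Since $\int_Je=0$, the Cauchy–Schwarz inequality gives $\int_J(P_\beta e)^2\le2\int_{J\cap\{d\le\beta\}}e^2$. On a shorter component, $d\le2\beta$ and $\int_J(P_\beta e)^2\le\int_Je^2$. Now apply (9). □

**Lemma 3.5** $1-s(\theta)^2\le(1+o(1))\,\big(\pi(1-\theta)/2\big)^2$ *as* $\theta\to1$.

**Proof.** Put $\sigma=(1-\theta)/2$ and $L=\sigma^{-1/2}$. Let $(u,g)$ be a complementary pair in $C_c^\infty$, and take $\Omega=\{g\ne0\}$. Then $u'=0$ on $\Omega$ and $P_0g'=0$. All $o(1)$ terms below are uniform in the pair. It suffices to prove

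$$|\langle\Lambda^{-2\sigma}u',g'\rangle|\le(\pi+o(1))\,\sigma\,\|u'\|_{-\sigma}\|g'\|_{-\sigma},\tag{10}$$

because by (5) this bounds the cosine of the angle between $u$ and $g$ for $[\cdot,\cdot]$.

*Step 1: one frequency band.* Define

$$\varpi(\xi)=\max(1,|\xi|^{-1},e^{-L}|\xi|),\qquad N_a(f)=\|\varpi^a\hat f\|_{L^2},\qquad\mathcal B=\{e^{-\sqrt L}\le|\xi|\le e^{L+2\sqrt L}\}.$$

Put $X=\|1_{\mathcal B}\widehat{u'}\|_{L^2}$ and $Y=N_{-1/16}(u')$. Let $\varphi$ be real, with $\|\varphi\|_0=1$ and with $\hat\varphi$ supported in $1\le|\xi|\le e^L$. We claim that

$$|\langle\Lambda^{-2\sigma}u',(I-P_0)\varphi\rangle|\le\sigma\big((\pi+o(1))X+o(1)Y\big).\tag{11}$$

Take $\beta=e^{-L-\sqrt L}$, and put $\psi_0=(I-P_0)\varphi$ and $\psi=(I-P_\beta)\varphi$. Lemma 3.4 gives $N_{1/4}(\psi_0),N_{1/4}(\psi)\le K$ and $N_0(\psi_0-\psi)\le Ke^{-\sqrt L/4}$. Since $N_0(\psi)\le1$, Hölder's inequality yields

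$$N_{1/8}(\psi_0-\psi)\le Ke^{-\sqrt L/8},\qquad\|\psi\|_{-2\sigma}\le N_{2\sigma}(\psi)\le1+o(1).$$

Let $w$ be the convolution of $u'$ with the uniform density on $[-\beta/2,\beta/2]$. Then

$$|\widehat{u'}-\hat w|\le K(\beta|\xi|)^{1/8}|\widehat{u'}|\le Ke^{-\sqrt L/8}\varpi^{1/8}|\widehat{u'}| .$$

The products $u'\psi_0$, $u'\psi$ and $w\psi$ all vanish. So in the two terms

$$\langle\Lambda^{-2\sigma}u',\psi_0-\psi\rangle,\qquad\langle\Lambda^{-2\sigma}(u'-w),\psi\rangle$$

we may replace $\Lambda^{-2\sigma}$ by $\Lambda^{-2\sigma}-I$. For small $\sigma$, the symbol of this operator is at most $K\sigma L\varpi^{1/32}$ in modulus. Both terms are therefore $O(\sigma Le^{-\sqrt L/8}Y)=o(\sigma)Y$.

It remains to bound $\langle\Lambda^{-2\sigma}w,\psi\rangle$. Write $\psi=f'$, where $f$ vanishes outside $\{d>\beta\}$, and let $v=|f|$. The supports of $f$ and $w$ are at positive distance. Off the diagonal, the kernels of $\Lambda^{-2\sigma}$ and $\Lambda^\theta$ are, respectively,

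$$\frac{|t-r|^{-\theta}}{2\Gamma(1-\theta)\sin(\pi\theta/2)}\qquad\text{and}\qquad-\frac{\theta\,|t-r|^{-1-\theta}}{2\Gamma(1-\theta)\cos(\pi\theta/2)} .$$

Integrating by parts and taking absolute values under the integral, we find

$$|\langle\Lambda^{-2\sigma}w,f'\rangle|\le\tan(\pi\sigma)\,|\langle\Lambda^\theta v,|w|\rangle| .$$

Let $w_0$ be the part of $w$ with frequencies $|\xi|<e^{-\sqrt L}$. Split $|w|$ as $(|w|-|w_0|)+|w_0|$. Taking absolute values does not increase the norms involved, so

$$|\langle\Lambda^\theta v,|w|\rangle|\le\|f\|_\theta\|w-w_0\|_0+\|f\|_{3/4}\|w_0\|_{\theta-3/4}.$$

Here $\|f\|_\theta=\|\psi\|_{-2\sigma}\le1+o(1)$ and $\|f\|_{3/4}=\|\psi\|_{-1/4}\le K$. Also $\|w_0\|_{\theta-3/4}=o(1)Y$, since $\theta-3/4\ge1/8$. For $|\xi|>e^{L+2\sqrt L}$ we have $|\hat w|\le2\varpi^{-1/2}|\widehat{u'}|$, whence $\|w-w_0\|_0\le X+o(1)Y$. This proves (11).

*Step 2: summation.* Let $\xi_j=e^{a+jL}$ for $j\in\mathbb Z$, where $a\in[0,L]$. Split $g'=\sum_j\varphi_j$ according to the bands $\xi_j\le|\xi|<\xi_{j+1}$. Then also $g'=\sum_j(I-P_0)\varphi_j$. By (11) and dilation, the left side of (10) is at most

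$$\sigma\sum_j\xi_j^{-2\sigma}\|\varphi_j\|_0\big((\pi+o(1))X_j+o(1)Y_j\big),$$

where $X_j$ and $Y_j$ are defined using $\xi_j\mathcal B$ and $\varpi(\xi/\xi_j)$.

Since $\sigma L\to0$, we have $\xi_j^{-2\sigma}=(1+o(1))|\xi|^{-2\sigma}$ on $\xi_j\mathcal B$. Hence

$$\sum_j\xi_j^{-2\sigma}\|\varphi_j\|_0^2\le(1+o(1))\|g'\|_{-\sigma}^2 .$$

Summing a geometric series gives $\sum_j\xi_j^{-2\sigma}Y_j^2\le K\|u'\|_{-\sigma}^2$. On average over $a$, a given frequency lies in $1+3/\sqrt L$ of the sets $\xi_j\mathcal B$. So for some $a$,

$$\sum_j\xi_j^{-2\sigma}X_j^2\le(1+o(1))\|u'\|^2_{-\sigma}.$$

The Cauchy–Schwarz inequality now gives (10). □

## 4 Convergence Theorems

We show that $s(\theta)<\varepsilon$ produces slow examples, while $s(\theta)>\varepsilon$ guarantees a rate. Constants in this section do not depend on $m$, on $C$, or on the parameter $N$ below.

### 4.1 Slowly convergent problems

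The construction has three stages. First we show that it is enough to find a path which uses each row only when its residual is small. Next we build such a path from a complementary pair. Last, we realize the resulting linear iteration by interval constraints.

**Lemma 4.1** *Let $a_{i_1},\dots,a_{i_T}$ be unit vectors, and put*

$$M=(I-\omega a_{i_T}a_{i_T}^T)\cdots(I-\omega a_{i_1}a_{i_1}^T).$$

*Let $y_0,\dots,y_T$ be vectors such that $y_k-y_{k-1}$ is a multiple of $a_{i_k}$. Put $p_k=\langle a_{i_k},y_{k-1}\rangle$ and $q_k=\langle a_{i_k},y_k\rangle$. Then, with $K$ depending only on $\omega$,*

$$\|y_0\|^2-\|My_0\|^2\le K\sum_k(p_k^2+q_k^2).$$

**Proof.** Let $y'_0=y_0$, $r_k=\langle a_{i_k},y'_{k-1}\rangle$ and $y'_k=y'_{k-1}-\omega r_ka_{i_k}$. At step $k$, the difference $y'-y$ changes only along $a_{i_k}$. Therefore

$$0\le\|y'_T-y_T\|^2=\|(1-\omega)r-q\|^2-\|r-p\|^2 .$$

It follows that $(1-|1-\omega|)\|r\|\le\|p\|+\|q\|$. The quantity to be bounded equals $\omega(2-\omega)\|r\|^2$. □

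In the next proof the rows are indexed by the dilates and translates of one pair, as in an oversampled wavelet frame [3].

**Lemma 4.2** *Suppose $s(\theta)<\varepsilon$ and $0<\eta<\theta$. For every large integer $N$ there are a symmetric matrix $A$ and a list $i_1,\dots,i_T$ containing all of its row indices, with the following properties:*

(a) *the rows of $A$ form two orthonormal families, and $\|AA^T-I\|\le\varepsilon$;*

(b) $T\le KN^{1+\eta}\log N$;

(c) *the product $M$ of Lemma 4.1 satisfies $1-\|M\|^2\le KN^{\eta-\theta}\log N$.*

**Proof.** *Step 1: curves.* By Lemma 3.1 and dilation, there is a smooth complementary pair $(U,G)$ supported in $(-1,1)$ such that $W=U-G$ satisfies $[W]<\varepsilon[U]$. For $q>1$, $\xi>0$ and $\mathcal J\subset\mathbb Z$ put

$$\Sigma_f(\xi,\mathcal J)=\sum_{j\in\mathcal J}(\xi q^{-j})^{2+\theta}|\hat f(\xi q^{-j})|^2 .$$

As $q\downarrow1$, the Riemann sums $(\log q)\,\Sigma_f(\xi,\mathbb Z)$ tend to $[f]^2/(2b_\theta)$ uniformly in $\xi$. We can therefore fix $q$, and then $R>1$, so that

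$$\Sigma_W(\xi,\mathcal J)\le\varepsilon^2\Sigma_U(\xi,\mathcal J),\qquad\Sigma_U(\xi,\mathcal J)\ge c\tag{12}$$

whenever $\mathcal J$ contains all $j$ with $1/R\le\xi q^{-j}\le R$.

Set

$$\tau=N^{-2/(1-\theta)},\qquad d=(\tau/N)^{(1+\theta)/2},$$

and note that $\tau\le d$. Let $\lambda_j=q^j$ for $0\le j\le J$, where $J=O(\log N)$ is the last index with $\lambda_J\le N/\tau$. Put $n_j=\lceil N^\eta\lambda_j\rceil$.

For $f\in\{U,G,W\}$, define a vector function $\mathbf f(t)$ as follows. Its components are indexed by $(j,p,\pm)$ with $0\le p<n_j$, and are the $2\pi$-periodizations of

$$\lambda_j^{-\theta/2}\,n_j^{-1/2}\,f\big(\pm\lambda_j(t-2\pi p/n_j)\big).$$

The periodic copies do not overlap, so $\mathbf G_i\mathbf U_i'=0$ for every index $i$.

The coefficient of $e^{\mathrm i\nu t}$ in component $(j,p,\pm)$ is

$$(2\pi n_j)^{-1/2}\lambda_j^{-1-\theta/2}\,\hat f(\pm\nu/\lambda_j)\,e^{-2\pi\mathrm i\nu p/n_j}.$$

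Collect these numbers into a vector $\mathbf f_\nu$, replacing by zero the entries with $n_j\le2|\nu|$. Since $\hat f$ decays rapidly and $n_j/\lambda_j\ge N^\eta$, the discarded terms change $\mathbf f(t)$ by less than any fixed negative power of $N$. In particular the change is $O(d)$, uniformly in $t$.

Summation over $p$ shows that the spaces $\mathcal V_\nu=\operatorname{span}(\mathbf U_\nu,\mathbf W_\nu)$ are mutually orthogonal. The inner product $\langle\mathbf W_\nu,\mathbf U_\nu\rangle$ is real, because the two signs contribute complex conjugates. For $\nu\ne0$,

$$\|\mathbf f_\nu\|^2=\pi^{-1}|\nu|^{-2-\theta}\,\Sigma_f\big(|\nu|,\{0\le j\le J:n_j>2|\nu|\}\big)\le K|\nu|^{-2-\theta}.\tag{13}$$

Call $\nu$ *good* if $R\le|\nu|\le\lambda_J/R$. For large $N$, (12) applies to every good $\nu$. It gives $\|\mathbf W_\nu\|\le\varepsilon\|\mathbf U_\nu\|$ and $\|\mathbf U_\nu\|^2\ge c|\nu|^{-2-\theta}$. By orthogonality,

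$$\|\mathbf f(t)-\mathbf f(r)\|\le Kd\quad\text{if }|t-r|\le\tau/N,\qquad\|\mathbf U(\tau)-\mathbf U(0)\|^2\ge c\,\tau^{1+\theta}=cN^{1+\theta}d^2.\tag{14}$$

The upper bound uses (13), and the lower bound uses the frequencies $1/\tau\le\nu\le2/\tau$.

*Step 2: the matrix.* For good $\nu$, a multiple of a Householder reflection of $\mathcal V_\nu$ (or of the identity) is Hermitian, has norm at most $\varepsilon$, and maps $\mathbf U_\nu$ to $\mathbf W_\nu$. Take the direct sum of these maps, extend it by zero, and let $E$ be its entrywise real part. Then $E$ is symmetric and $\|E\|\le\varepsilon$. It maps the good-frequency part of $\mathbf U(t)$ to that of $\mathbf W(t)$, since both are real.

On $[0,\tau]$, the frequencies $|\nu|<R$ contribute increments of size $O(\tau)$. By (13), the frequencies $|\nu|>\lambda_J/R$ contribute $O(d)$.

Now replace every vector $\mathbf f$ by $(\mathbf f,\mathbf f)$, and put

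$$H=\begin{pmatrix}I&-E\\-E&I\end{pmatrix}.$$

We have shown that

$$\big\|\mathbf G(0)+H(\mathbf U(t)-\mathbf U(0))-\mathbf G(t)\big\|\le Kd\qquad(0\le t\le\tau).\tag{15}$$

*Step 3: the order.* Let $t_l=l\tau/N$. For $l=1,\dots,N$, pass from $\mathbf U(t_{l-1})-\mathbf U(0)$ to $\mathbf U(t_l)-\mathbf U(0)$ by changing, one at a time, the components that differ. This produces indices $i_1,\dots,i_T$ and vectors $z_0=0,z_1,\dots,z_T$. Since $\tau/N\le1/\lambda_j$, only $O(N^\eta)$ components change for each $l$ and $j$. This proves (b).

Put $g_k=\mathbf G(0)+Hz_k$, and suppose that step $k$ belongs to stage $l$. The component $\mathbf U_{i_k}$ is not constant on $[t_{l-1},t_l]$, so $\mathbf G_{i_k}$ vanishes somewhere in this interval. By (14) and (15), both $g_{k-1}$ and $g_k$ are within $Kd$ of $\mathbf G(t)$ throughout the interval. Hence

$$|(g_{k-1})_{i_k}|+|(g_k)_{i_k}|\le Kd.\tag{16}$$

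Delete from $H$, $z_k$ and $g_k$ all indices that do not occur in the list. Then $A=H^{1/2}$ satisfies (a). The vectors $y_k=A^{-1}g_k$ meet the hypothesis of Lemma 4.1, and $|p_k|,|q_k|\le Kd$ by (16). Furthermore,

$$\|y_T\|^2-\|y_0\|^2=\sum_k(q_k^2-p_k^2)\le KTd^2,\qquad\|y_T-y_0\|^2=\|Az_T\|^2\ge cN^{1+\theta}d^2 .$$

As $T=o(N^{1+\theta})$, these imply $\|y_0\|^2\ge cN^{1+\theta}d^2$. Lemma 4.1 now gives $1-\|M\|^2\le KTN^{-1-\theta}$, which is (c). □

**Theorem 4.1** *Suppose $s(\theta)<\varepsilon$ and $0<\theta'<\theta$. For every large $C$ there are a problem $\hat{\mathrm P}$ and an order of period $C$ that uses every row, such that*

$$\liminf_{j\to\infty}\|x^{(jC)}-x^*\|^{1/j}\ge1-C^{-\theta'}.$$

*The problem has $Q=I$ and $m=C-o(C)$ rows. The rows form two orthonormal families, and $H$ has condition number at most $\kappa$.*

**Proof.** Choose $\eta>0$ with $(\theta-\eta)/(1+2\eta)>\theta'$, and apply Lemma 4.2 with $N=\lfloor C^{1/(1+2\eta)}\rfloor$. Then $T=o(C)$, and $\lambda:=\|M\|^2\ge1-C^{-\theta'}$ for large $C$.

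Replace $A$ by $A\oplus I_{C-2T}$. One period consists of the list, then the reversed list, then each new row once. The corresponding product is

$$\tilde M=M^TM\oplus(1-\omega)I.$$

It is symmetric and has an eigenvector $e$ with eigenvalue $\lambda$. Also $\|\tilde M\|<1$, because a vector whose norm is preserved must be orthogonal to every row.

Choose $x^0$ such that $\langle e,x^0\rangle\ne0$ and $A^{-1}x^0$ has no zero entry. Let $\varsigma$ be the sign vector of $A^{-1}x^0$. Take $\delta_i=-\gamma_i=\beta$. For small $\beta\ge0$, the optimality conditions give $x^*=\beta A^{-1}\varsigma$ and $u^*=A^{-1}(x^0-x^*)$, and $u^*$ has sign vector $\varsigma$.

When $\beta=0$, the formulas of Algorithm 2.1 give $x^{(jC)}=\tilde M^jx^0$. So for some $j_0$,

$$\|A^{-1}\|\,\|x^{(j_0C)}-x^*\|<\min_i|u_i^*|,\qquad\langle e,x^{(j_0C)}-x^*\rangle\ne0.\tag{17}$$

The median is continuous, so (17) persists for some $\beta>0$, which we fix.

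At any later iteration, consider the candidate step that replaces $x-x^*$ by $(I-\omega a_ia_i^T)(x-x^*)$. It does not increase the error. Since $u-u^*=-A^{-1}(x-x^*)$, it follows inductively from (17) that the resulting multiplier has sign $\varsigma_i$. The median therefore selects this step. Consequently,

$$\langle e,x^{(jC)}-x^*\rangle=\lambda^{j-j_0}\langle e,x^{(j_0C)}-x^*\rangle\qquad(j\ge j_0),$$

and the theorem follows. □

### 4.2 Rate of convergence

**Theorem 4.2** *Suppose $s(\theta)>\varepsilon$. There is $c>0$, depending only on $\kappa$, $\theta$ and $\omega$, with the following property. For every problem $\hat{\mathrm P}$ whose matrix $H$ has condition number at most $\kappa$, and every almost cyclic order with constant $C$,*

$$\mathcal G^{(k+C)}\le(1-cC^{-\theta})\,\mathcal G^{(k)}\qquad\text{for all }k\ge0 .$$

*In particular, (1) holds with $\rho^2=1-cC^{-\theta}$.*

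**Proof.** Multiplying $A$, $\gamma$ and $\delta$ by one positive scalar changes neither $x^{(k)}$ nor $\mathcal G^{(k)}$. So we may assume that $E=I-H$ has norm at most $\varepsilon$.

Relabel the iterates of the window as $0,\dots,C$, and put $D^2=\sum_{l=0}^{C-1}(c^{(l)})^2$. Let $u(t)$ and $x(t)$ interpolate these iterates linearly and be constant for $t\le0$ and for $t\ge C$. The map $\Pi_i=(\mathrm{id}+\partial\phi_i)^{-1}$ is nonexpansive on $\mathbb R$. Define

$$y(t)=u(t)+Ax(t)=Eu(t)+Ax^0,\qquad h_i(t)=\Pi_i(y_i(t)).$$

Then $[h]\le[y]\le\varepsilon[u]$.

If $i_l=i$, then (2) gives

$$u_i(l+1)=\Pi_i\big(y_i(l+1)+(\omega^{-1}-1)H_{ii}c^{(l)}\big).$$

Hence $u_i-h_i$ and its derivative are both bounded by $K|c^{(l)}|$ on $[l,l+1]$.

Let $f_i=u_i-h_i$ on all intervals $[l,l+1]$ with $i_l=i$. Let $f_i$ vanish at the integers outside these intervals and be linear on the remaining unit intervals. By (6), $[f]\le KD$. The function $u_i$ moves only on the intervals with $i_l=i$, so each pair $(u_i,\ u_i-h_i-f_i)$ is complementary. Summing the squared inequalities over $i$ gives

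$$s(\theta)[u]\le[h+f]\le\varepsilon[u]+KD .$$

Therefore $[u]\le KD$, and $[Ax]=[Hu]\le KD$.

Let $l(i)$ be the last step of the window that uses row $i$. By (2), the vector with entries $w_i=\zeta^{(l(i))}-\langle a_i,x(C)\rangle$ is a subgradient of $F$ at $u(C)$. Apply the second inequality of (6) to each component of $Ax$, between the times $l(i)+1$ and $C$. We obtain

$$\|w\|^2\le KC^\theta[Ax]^2+KD^2\le KC^\theta D^2 .$$

Strong convexity of $F$ and (3) now yield

$$\mathcal G^{(C)}\le\frac{\|w\|^2}{2(1-\varepsilon)}\le KC^\theta\big(\mathcal G^{(0)}-\mathcal G^{(C)}\big).$$

This is the first assertion. The second follows from (4). □

The two theorems combine into the main result. Define

$$\theta^*(\kappa)=\inf\{\theta\in(0,1):s(\theta)>\varepsilon\}.$$

**Theorem 4.3** *For all $\kappa>1$ and $\omega\in(0,2)$,*

$$\frac2\pi\arcsin\frac{\kappa-1}{\kappa+1}\ \le\ \liminf_{C\to\infty}\frac{-\log(1-\rho(C))}{\log C}\ \le\ \limsup_{C\to\infty}\frac{-\log(1-\rho(C))}{\log C}\ \le\ \theta^*(\kappa)<1 .$$

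*For $\kappa$ outside a countable set, the limit exists and equals $\theta^*(\kappa)$ for every $\omega$. Each of $\theta_*(\kappa)$ and $\theta^*(\kappa)$ equals*

$$\frac{\kappa-1}\pi+O\big((\kappa-1)^2\big)\quad\text{as }\kappa\to1,\qquad\qquad1-\frac{4+o(1)}{\pi\sqrt\kappa}\quad\text{as }\kappa\to\infty .$$

**Proof.** If $\theta<\theta_*$, then $s(\theta)<\varepsilon$ by Lemma 3.2. So Theorem 4.1 gives the lower bound. By Lemma 3.5, $s(\theta)\to1$ as $\theta\to1$, and hence $\theta^*<1$. Theorem 4.2 gives the upper bound.

Only countably many level sets of $s$ can contain an interval. Suppose $\{s=\varepsilon\}$ contains none. Then there are values $\theta<\theta^*$, arbitrarily close to $\theta^*$, with $s(\theta)<\varepsilon$. Theorem 4.1 shows that the limit is $\theta^*$.

The expansions of $\theta_*$ are elementary, and $\theta_*\le\theta^*$. For small $\varepsilon$, Lemma 3.3 gives $s(\theta)>\varepsilon$ at $\theta=2\varepsilon/\pi+K\varepsilon^2$ with a suitable $K$. For large $\kappa$, note that $1-\varepsilon^2=4\kappa/(\kappa+1)^2$. Lemma 3.5 then gives $s(\theta)>\varepsilon$ at $\theta=1-a/\sqrt\kappa$, for any fixed $a\in(0,4/\pi)$. □

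## 5 Conclusion

At a fixed condition number, the contraction estimate of [12] can be sharpened from order $1/C$ to order $C^{-\theta}$ for any $\theta>\theta^*(\kappa)$. It cannot be sharpened to any exponent below $\theta_*(\kappa)$, whichever fixed relaxation parameter is used. So no bound that loses only a power of $\log C$ holds for almost cyclic control, even when the rows are nearly orthonormal.

We conjecture that $s(\theta)=\sin(\pi\theta/2)$, which would give $\theta^*=\theta_*$ for every $\kappa$. We have proved this identity only asymptotically at the two ends of the range, and for pairs with monotone $u$.
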